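# HIDDEN DOSES: WHAT LATENT CAUSAL FORESTS ESTIMATE WHEN THE TREATMENT IS NOT BINARY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The Latent Causal Forest recovers conditional effects of an unobserved binary treatment from two noisy measurements. Many hidden treatments, such as disease severity, come in degrees. We ask what the method estimates in that case, and how much of the effect any method can certify. With monotone binary measurements and a monotone binary outcome, the binary model fits exactly, and its estimand is the sharp lower bound on the effect of moving from the lowest to the highest dose. It can nevertheless rank subgroups in the wrong order. When the measurements are $k$-item Rasch scores with unknown smooth item curves, we construct a lower confidence bound that falls short of the full effect by $O(k^{-1/2}\min(k,\log n)^{-3/2})$, for $k$ up to a power of the sample size $n$. This rate is optimal even if the item curves are known. It reaches $k^{-2}$, whereas dichotomizing the scores can cost order $1/k$ at every choice of cut points.

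## 1 INTRODUCTION

Proxy methods make it possible to study treatments that are never recorded. Zhou & Tchetgen Tchetgen (2024) developed semiparametric theory for a hidden binary treatment measured by a surrogate and a proxy. The Latent Causal Forest (LTCF; Anonymous, n.d.) localizes their score to estimate the conditional average treatment effect (CATE).

Both works need the measurements and the outcome to be independent given a treatment with two levels. Their common application is Alzheimer's disease, measured by two cognitive subscores. If severity varies within the two classes, it moves both subscores and the outcome together, and the assumption fails. The method still returns a number, and we know of no result that says what this number means.

We study this question for an ordered **hidden dose** with an arbitrary distribution. For binary measurements, we express the LTCF estimand through an average of causal contrasts and show that it is a sharp bound (Theorem 3.2). For multi-item scores, we show that the same eigenvalue calculation recovers all but a fraction $O(k^{-2})$ of the full effect, although its latent class model is wrong for every $k$ (Theorem 3.4). Our main statistical result is the optimal rate for a lower confidence bound (Theorems 3.6 and 3.7). Ignorance of the measurement mechanism does not change that rate.

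### 1.1 RELATED WORK

**Hidden treatments.** Identification by eigendecomposition is due to Hu (2008) for a known finite number of levels, and to Hu & Schennach (2008) for continuous measurements. Guo et al. (2026) extend the estimation theory to general functionals. These results need measurements at least as rich as the hidden variable. Black et al. (2000) bound the effect of a binary treatment from two reports. Angrist & Imbens (1995) interpret instrumental variable estimands when the treatment has variable intensity, and our question is modelled on theirs.

**Latent traits and latent classes.** Class models can reproduce trait models (Haertel, 1990; Lindsay et al., 1991). For three monotone binary items, exact fit follows by combining Holland & Rosenbaum (1986) with Allman et al. (2015). Theorem 3.2(i) is therefore essentially known. Our concern is the causal meaning of the fitted parameters.

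**Endpoints from moments.** Lasserre (2011) bounds the support of a measure by eigenvalues of symmetric moment matrices, and de Klerk & Laurent (2020) obtain inverse-square rates for bounds of this type. Endpoint deconvolution (Goldenshluger & Tsybakov, 2004) and binomial mixture estimation (Vinayak et al., 2019) assume a known noise mechanism. Here the two mechanisms are unknown and different, so the matrices are nonsymmetric and the usual variational principle is unavailable. Our determinant is the average characteristic polynomial of a biorthogonal ensemble (Hardy, 2015). Real zeros are familiar for several such families, and we prove the version that we need as a tool.

## 2 PROBLEM STATEMENT

### 2.1 SETUP

We condition throughout on covariates $X=x$ and omit $x$ from the notation. The hidden dose $D\in\mathbb R$ has law $\mu$, and the dose response is $m(u)=\mathbb E[Y(u)]$. We observe $Y$ and two measurements $A,Z\in\{0,\dots,k\}$. Write $g(a\mid u)=\Pr(A=a\mid D=u)$ and $h(z\mid u)=\Pr(Z=z\mid D=u)$.

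**Assumption 2.1 (Consistency and mean ignorability)** $Y=Y(D)$ and $\mathbb E[Y\mid D]=m(D)$.

**Assumption 2.2 (Conditional independence)** Given $D$, the variables $Y,A,Z$ are independent.

**Assumption 2.3 (Monotone response)** The function $m$ is bounded and nondecreasing.

**Assumption 2.4 (Ordered measurements)** The kernels $g$ and $h$ are totally nonnegative. That is, $\det[g(a_j\mid u_i)]\ge0$ whenever $a_1<\dots<a_r$ and $u_1<\dots<u_r$, and likewise for $h$.

For $k=1$, Assumption 2.4 says only that a positive reading does not become less likely as the dose rises. For larger $k$ it holds in exponential families whose natural parameter increases with the dose, including Rasch and partial credit scores (Karlin, 1968). A decreasing response is handled by changing the sign of $Y$.

Let $\underline m$ and $\overline m$ be the essential infimum and supremum of $m(D)$. Our target is the **full effect**
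$$\Delta=\overline m-\underline m,$$
which is the CATE when $D$ is binary.

### 2.2 CAUSAL EFFECTS WITH A KNOWN NUMBER OF LEVELS

Define the observable tables and their determinant by
$$M_0(a,z)=\Pr(A=a,Z=z),\qquad M_1(a,z)=\mathbb E[Y\,\mathbb I(A=a,Z=z)],$$
$$Q(t)=\det(tM_0-M_1).$$
A *subtable of order $r$* arises by deleting categories, or merging adjacent ones, until each measurement has $r$ left. These operations preserve total nonnegativity, and we use the same notation for subtables. A table is *regular* if $\det M_0\ne0$.

Let $\mathbf g(u),\mathbf h(u)\in\mathbb R^r$ be the vectors of category probabilities. Put $G(\mathbf u)=\det[\mathbf g(u_1),\dots,\mathbf g(u_r)]$, and define $H$ likewise. Andréief's identity gives
$$Q(t)=\int_{u_1<\dots<u_r}\prod_i\{t-m(u_i)\}\,G(\mathbf u)H(\mathbf u)\,d\mu^r.\tag{1}$$
Since $GH\ge0$, a table is regular exactly when $Q\not\equiv0$.

If $D$ takes exactly $r$ values, the roots of a regular table are the $r$ values of $m$. This is the argument of Hu (2008). LTCF uses the case $r=2$, where its estimand $\tau$ is the difference between the two roots.

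## 3 EFFECT ESTIMATION WITH A HIDDEN DOSE

From now on the number of dose levels is unrestricted.

**Lemma 3.1 (Roots)** *Under Assumptions 2.1–2.4, a regular table of order $r$ has real roots $\underline m\le t_1\le\dots\le t_r\le\overline m$. The roots of a regular subtable of order $r'$ satisfy $t_j\le t'_j\le t_{j+r-r'}$.*

Appendix A contains the proof. Thus the spread $t_r-t_1$ never exceeds $\Delta$, and coarsening the measurements cannot increase it.

### 3.1 IDENTIFICATION WITH BINARY MEASUREMENTS

Let $k=1$, and abbreviate $g(u)=g(1\mid u)$ and $h(u)=h(1\mid u)$. Draw two doses $D_1<D_2$ from the law
$$d\mathbb P^*\propto\{g(u_2)-g(u_1)\}_+\{h(u_2)-h(u_1)\}_+\,d\mu(u_1)\,d\mu(u_2).$$
This law favors pairs that both measurements can tell apart, and it does not involve the outcome. Define the average causal contrast $\theta=\mathbb E^*[m(D_2)-m(D_1)]$ and the naive contrast $\tau_A=\mathbb E[Y\mid A=1]-\mathbb E[Y\mid A=0]$.

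A binary-treatment model consists of a propensity $e$ and class means $g_j,h_j,m_j$ of $A,Z,Y$, for $j=0,1$.

**Theorem 3.2** *Suppose that Assumptions 2.1–2.4 hold, $k=1$, $\operatorname{Cov}(A,Z)>0$ and $\Delta>0$.*

*(i) Exactly one binary-treatment model with $0<e<1$ and $g_0<g_1$ reproduces $M_0$ and $M_1$. It has $g_j,h_j\in[0,1]$ and $(m_0,m_1)=(t_1,t_2)$. For binary $Y$ it reproduces the whole observed law.*

*(ii) Its effect $\tau=m_1-m_0$ satisfies*
$$\tau^2=\theta^2-4\operatorname{Cov}^*\{m(D_1),m(D_2)\},\qquad 0<\tau_A\le\tau\le\theta\le\Delta.$$

*(iii) For binary $Y$, $\tau$ is the smallest value of $\Delta$ compatible with the observed law. If the six fitted class means lie in $(0,1)$, the identified set for $\Delta$ is $[\tau,1]$.*

The proof is in Appendix B. With a binary outcome, no test can detect that the treatment has more than two levels. Part (iii) also explains why we study one-sided inference, since rare extreme doses cannot be excluded.

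The LTCF score is affine in each of $Y,A,Z$. Its mean under any working nuisance values therefore depends only on $(M_0,M_1)$. By part (i), its triple robustness persists, with the fitted parameters in the role of the truth.

### 3.2 IDENTIFICATION WITH MULTI-ITEM SCORES

Many measurements count correct answers to several items. We now bound how much of $\Delta$ the full table misses.

**Assumption 3.3 (Rasch scores)** The dose has a positive $C^1$ density $f$ on $[0,1]$ with $|f'|\le Lf$. Each of $A$ and $Z$ is a sum of $k$ binary items that are independent given $D$. Within each score, the odds of success are proportional across items as functions of the dose. If $\phi$ is $m$ or the success probability of any item, then $\phi\in C^2[0,1]$, $\phi'>0$ and $|\phi''|\le L\phi'$.

The item curves are unknown, and those of $A$ need not be related to those of $Z$.

**Theorem 3.4** *Under Assumptions 2.1–2.3 and 3.3, the full table is regular and*
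$$\Big(1-\frac{4e^{L}}{(k+1)(k+2)}\Big)\Delta\le t_{k+1}-t_1\le\Delta.$$

Appendix C gives the proof, which compares the nonsymmetric problem with Jacobi polynomials through a correlation inequality. The items may be arbitrarily weak.

### 3.3 A LOWER CONFIDENCE BOUND

Large tables are poorly conditioned, so a finite sample cannot use every category. Let $Y\in[0,1]$, and suppose that we have estimates with
$$\|\hat M_j-M_j\|\le\varepsilon<1,\qquad j=0,1,\tag{2}$$
in operator norm.

In a covariate stratum of size $n$, the empirical tables satisfy (2) with probability at least $1-\alpha$ for $\varepsilon=\sqrt{2/(\alpha n)}$, by Markov's inequality. For $X\in[0,1]^d$, suppose that the density is bounded below and the tables are Lipschitz in $x$ in Frobenius norm, with known constants. Averaging over a cube of side $n^{-1/(d+2)}$ then gives $\varepsilon\asymp n^{-1/(d+2)}$. In both cases $\log(1/\varepsilon)\asymp\log n$.

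**Algorithm 1 (Lower bound for the full effect)**

**Step 1:** Let $J=\lceil1/\varepsilon\rceil$. Consider all $b,\eta\in\{1/J,2/J,\dots,1\}$ and all square submatrices $\hat B(s)$ of $s\hat M_0-\hat M_1$ whose row and column indices form arithmetic progressions.

**Step 2:** Accept $(b,\eta)$ if some such submatrix, of order $r$ say, satisfies two conditions:

- $\det\hat B$ has a complex zero within distance $\eta$ of $b$;
- the smallest singular value of $\hat B(s)$ is at least $200^r\varepsilon$ for all $s\in[b,b+\eta]$.

Let $\hat U$ be the maximum of $0$ and all accepted values of $b-2\eta$.

**Step 3:** Repeat with $\hat M_0-\hat M_1$ in place of $\hat M_1$ to obtain $\hat U'$. Return $\hat\Delta=(\hat U+\hat U'-1)_+$.

### 3.4 THEORETICAL ANALYSIS

Define
$$R(k,n)=k^{-1/2}\min(k,\log n)^{-3/2}.$$

**Assumption 3.5 (Informative items)** For some $\kappa>0$, we have $m'\ge\kappa$, and every item curve $p$ satisfies $\kappa\le p\le1-\kappa$ and $p'\ge\kappa$.

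**Theorem 3.6** *Suppose that $Y\in[0,1]$ and that Assumptions 2.1–2.4 and (2) hold. Then $\hat\Delta\le\Delta$. If Assumptions 3.3 and 3.5 also hold and $k\le\varepsilon^{-1/4}$, then*
$$\Delta-\hat\Delta\le C\,R(k,1/\varepsilon),$$
*where $C$ depends only on $L$ and $\kappa$.*

The proof appears in Appendix D. Validity needs neither smoothness in the dose nor the Rasch structure, and the algorithm does not use $L$ or $\kappa$.

For the converse, let $P_0$ be the law under which $D$ is uniform on $[0,1]$, $X$ is independent of everything else, and a binary $Y$ and all $2k$ items succeed independently with probability $(1+D)/3$. It satisfies all our assumptions, with $L=0$ and $\kappa=1/3$.

**Theorem 3.7** *(i) Let $n\ge3$, and let $\tilde\Delta$ be any statistic of $n$ independent observations, which may include the individual items. Suppose that $\Pr(\tilde\Delta\le\Delta)\ge1-\alpha$ under every law obtained from $P_0$ by changing the dose distribution on $[0,1]$. Then, for a universal $c>0$,*
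$$P_0\{\Delta-\tilde\Delta\ge cR(k,n)\}\ge1-\alpha-1/n.$$

*(ii) Under $P_0$, the LTCF estimand based on $\mathbb I(A\ge a)$ and $\mathbb I(Z\ge z)$ satisfies $\Delta-\tau\ge2\Delta/(2k+3)$ for all cut points $1\le a,z\le k$.*

Appendix E contains the proof. In both sampling settings of Section 3.3, the optimal worst-case shortfall of a valid lower confidence bound therefore has order $R(k,n)$, for $k$ up to a power of $n$. The competitor in part (i) may know the item curves and even the function $m$.

## 4 NUMERICAL EXAMPLES

The following are population calculations.

### 4.1 THE COST OF DICHOTOMIZING

Under $P_0$, both kernels span the polynomials of degree at most $k$. The roots are then the values of $m$ at the Gauss–Legendre nodes.

Table 1: Fraction of $\Delta$ recovered under $P_0$.

| Items per score | 1 | 2 | 3 | 5 | 10 |
|---|---|---|---|---|---|
| Full table | 0.577 | 0.775 | 0.861 | 0.932 | 0.978 |
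| Guarantee of Theorem 3.4 | 0.333 | 0.667 | 0.800 | 0.905 | 0.970 |
| Upper bound for any dichotomization | 0.600 | 0.714 | 0.778 | 0.846 | 0.913 |

### 4.2 RANKING SUBGROUPS

Suppose that two subgroups share the doses $0,1,2$, with probabilities $0.02,0.96,0.02$, and the measurement curves $g(u)=h(u)=(1+u)/4$. Let $m=(\frac12,\frac12,1)$ in the first subgroup and $m=(0,\frac12,1)$ in the second. Every causal contrast is at least as large in the second, and its full effect is twice as large. Yet formula (4) below gives $\tau=0.26$ in the first subgroup and $\tau=0.20$ in the second.

The ordering of the measurements also matters. In the second subgroup, replace $h$ by $\frac14+\frac14(u-1)^2+\delta(u-1)$. Formula (4) then gives $\tau\to\infty$ as $\delta\downarrow0$.

## 5 DISCUSSION

Under monotonicity, the LTCF estimand remains a lower bound on the full effect when the treatment is a dose. Differences in that estimand across covariates need more caution, because they can have the wrong sign. When the measurements have several categories, keeping them can improve the order of the bound.

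Our results have three limitations. For $k\ge2$ we prove optimality of the worst-case rate, and do not claim that the spread is sharp at every law. For nonbinary $Y$, Theorem 3.2 concerns nuisance values that match the moments, and a likelihood-based fit may converge elsewhere. Finally, the constants in Algorithm 1 are conservative and would need calibration in practice.

## A PROOF OF LEMMA 3.1

This appendix uses only that the kernels are bounded and totally nonnegative. They need not sum to one.

We use a theorem of Gantmacher & Krein (2002, Chapter V). If an $N\times r$ matrix has positive $r\times r$ minors, then vectors in its column space have at most $r-1$ sign changes, and nonzero vectors orthogonal to that space have at least $r$. Zero entries are ignored. Let $\angle(a,b)\in[0,\pi]$ be the angle between nonzero complex numbers.

**Lemma A.1** *Let $\mathsf G,\mathsf H$ be $N\times r$ matrices with positive $r\times r$ minors, $N\ge r$. If $w_1,\dots,w_N\ne0$ and $\sum_i\angle(w_i,w_{i+1})<\pi$, then $\mathsf H^\top\operatorname{diag}(w)\mathsf G$ is invertible.*

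*Proof.* Otherwise there is a nonzero $y$ in the complex column space of $\mathsf G$ such that $y'=(w_iy_i)_i$ satisfies $\mathsf H^\top y'=0$. For almost every $\phi$, the vector $\operatorname{Re}(e^{\mathrm i\phi}y)$ has at most $r-1$ sign changes and $\operatorname{Re}(e^{\mathrm i\phi}y')$ has at least $r$.

Integrate over $\phi\in[0,\pi)$, as in Crofton's formula. Consecutive nonzero entries $a,b$ produce a sign change on a set of measure $\angle(a,b)$. Hence the angles along $y$ sum to at most $(r-1)\pi$, and those along $y'$ sum to at least $r\pi$. By the triangle inequality the two sums differ by less than $\pi$, a contradiction. ∎

**Reduction.** By the law of large numbers, the tables are limits of tables with finitely supported dose laws. Totally nonnegative matrices are limits of matrices with all minors positive (Whitney, 1952). Roots are continuous at regular tables. After absorbing the masses into $\mathsf H$, we may therefore prove reality and interlacing for
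$$Q(t)=\det\{\mathsf G^\top\operatorname{diag}(t-m(u_i))\mathsf H\},\qquad u_1<\dots<u_N,$$
where all minors of $\mathsf G$ and $\mathsf H$ are positive.

**Reality.** If $\operatorname{Im}t>0$, the arguments of $t-m(u_i)$ are nondecreasing and lie in $(0,\pi)$. Lemma A.1 gives $Q(t)\ne0$. Real roots outside $[\underline m,\overline m]$ are excluded by (1).

**Interlacing.** It suffices to lower the order by one and iterate. The reduced matrices $\mathsf G',\mathsf H'$ have positive minors. Denote their polynomial by $\tilde Q$. After column changes of determinant one, we have $\mathsf G=[\mathsf G',\ast]$ and $\mathsf H=[\mathsf H',\ast]$.

Add to both matrices a row with real weight $\omega\neq0$. If $\omega>0$, put $(0,\dots,0,(-1)^{r-1})$ at the top. If $\omega<0$, put $(0,\dots,0,1)$ at the bottom. The maximal minors stay positive, and for $\operatorname{Im}t>0$ the total angle stays below $\pi$. The new determinant is $Q+\omega\tilde Q$, which therefore has only real zeros.

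By the Hermite–Kakeya–Obreschkoff theorem, polynomials whose real linear combinations all have only real zeros have interlacing zeros (Rahman & Schmeisser, 2002). ∎

**Lemma A.2** *Let $\nu$ be a finite measure, $B_-=\int_{u<v}\mathbf g\mathbf h^\top d\nu$ and $B_+=\int_{u\ge v}\mathbf g\mathbf h^\top d\nu$. If $B_-$ is invertible, the eigenvalues of $B_-^{-1}B_+$ are real and nonnegative.*

*Proof.* Make the same reduction. Lemma A.1 with weights $1,\dots,1,s,\dots,s$ gives $\det(B_-+sB_+)\ne0$ for $s\notin(-\infty,0]$. ∎

## B PROOF OF THEOREM 3.2

Here and in Appendix C we use the FKG inequality (Karlin & Rinott, 1980). If a density with respect to a product measure satisfies $\pi(y\vee y')\pi(y\wedge y')\ge\pi(y)\pi(y')$, then coordinatewise nondecreasing functions have nonnegative covariance. The condition holds for products of nonnegative one-variable factors and factors $\{\phi(y_j)-\phi(y_i)\}_+$ with $\phi$ nondecreasing.

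**Part (i).** Matching $(M_0,M_1)$ means matching the three means, the three covariances and the mixed third central moment $c_3$ of $(Y,A,Z)$. These equal the corresponding moments of $(m(D),g(D),h(D))$. The three functions are nondecreasing and not almost surely constant, so the covariances are positive.

With $v=e(1-e)$, $\delta_g=g_1-g_0$ and $\delta_h=h_1-h_0$, the equations are
$$c_{AZ}=v\delta_g\delta_h,\quad c_{YA}=v\tau\delta_g,\quad c_{YZ}=v\tau\delta_h,\quad c_3=v(1-2e)\tau\delta_g\delta_h.\tag{3}$$
When $\delta_g>0$, they force
$$\frac{1-2e}{\sqrt v}=\frac{c_3}{\sqrt{c_{AZ}c_{YA}c_{YZ}}}.$$
The left side is a bijection from $(0,1)$ to $\mathbb R$, so this determines $e$. The covariance equations then have one positive solution $(\tau,\delta_g,\delta_h)$, and the means determine the remaining parameters. The solution is continuous in the moments, and
$$\tau=\frac{\sqrt{c_3^2+4c_{AZ}c_{YA}c_{YZ}}}{c_{AZ}}.\tag{4}$$

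Expanding the determinant gives $Q(t)=c_{AZ}(t-m_0)(t-m_1)$. By Lemma 3.1, $m_0,m_1\in[\underline m,\overline m]$. After rescaling $m$ to $[0,1]$, the three functions play symmetric roles, so $g_j,h_j\in[0,1]$ too. For binary $Y$, the two tables determine the observed law.

**Part (ii).** By (1),
$$Q(t)/\det M_0=\mathbb E^*[\{t-m(D_1)\}\{t-m(D_2)\}].$$
Its discriminant gives the stated identity. FKG makes the covariance nonnegative, so $\tau\le\theta\le\Delta$. Each $\mathbb E[Y\mid A=a]$ is the root of a subtable of order one and hence lies in $[t_1,t_2]$. Finally, $\tau_A=c_{YA}/\operatorname{Var}(A)>0$.

**Part (iii).** The fitted model satisfies Assumptions 2.1–2.4, generates the observed law, and has full effect $\tau$. With part (ii), this proves sharpness.

Now suppose that the class means are interior, and fix $0\le\ell_0<m_0<m_1<\ell_1\le1$. Subtract from the observed law small multiples of the product laws of $(Y,A,Z)$ with means $(\ell_0,0,0)$ and $(\ell_1,1,1)$, and renormalize. By continuity, the remainder is a binary model whose parameters are close to the original ones. Restoring the two components gives an ordered model with four doses and full effect $\ell_1-\ell_0$. These values cover $(\tau,1]$. ∎

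## C PROOF OF THEOREM 3.4

Write $V(\mathbf y)=\prod_{i<j}(y_j-y_i)$, and apply scalar functions to vectors coordinatewise.

**Lemma C.1 (Comparison)** *Consider a table of order $r$ formed from bounded totally nonnegative kernels and $d\mu=f\,du$ on $[0,1]$. Here $f$ is positive and continuous, and need not integrate to one. Let $m,\rho\in C^1$ have positive derivatives, with $\rho(0)=0$. Suppose that:*

*(a) $G(\mathbf u)/V(\rho(\mathbf u))$ and $H(\mathbf u)/V(\rho(\mathbf u))$ are positive and coordinatewise nondecreasing on $u_1<\dots<u_r$;*

*(b) for every $v$, the following function of $u$ is nondecreasing:*
$$\frac{m(v)-m(u)}{\rho(v)-\rho(u)}\cdot\frac{f(u)}{\rho'(u)}.$$

*Then the largest root is $m(v_*)$, where $\rho(1)-\rho(v_*)\le2\rho(1)/\{r(r+1)\}$.*

*Proof.* **A spectral condition.** We argue as in the Birman–Schwinger principle. For $v>v_*$, put $d\nu=|m(v)-m|\,d\mu$ and $T_v=B_-^{-1}B_+$, in the notation of Lemma A.2. Condition (a) and Andréief's identity show that $B_-$ is invertible.

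The eigenvalues of $T_v$ are nonnegative, continuous in $v$, and zero at $v=1$. None equals one, because $\det(B_--B_+)=Q(m(v))\ne0$. Hence they all lie in $[0,1)$.

Define $\mathcal K(s,s')=\mathbf h(s)^\top B_-^{-1}\mathbf g(s')$. Expanding $\det\{B_-+\mathbf g(s')\mathbf h(s)^\top\}$ gives
$$\mathcal K(s,s')=\frac1{\det B_-}\int_{z_1<\dots<z_{r-1}<v}G(\mathbf z,s')H(\mathbf z,s)\,d\nu^{r-1}.$$
By (a), $\mathcal K(s,s')\ge\mathcal K(v,v)>0$ for $s,s'\ge v$. The trace of $T_v^q$ is the integral of a cyclic product of $q$ such kernels over $[v,1]^q$, and it tends to zero. Therefore
$$\mathcal K(v,v)\,\nu([v,1])<1.\tag{5}$$

**Comparison with a Jacobi weight.** Substitute $y=\rho(u)/\rho(v)$. The product in (5) is unchanged when $\nu$ is rescaled. By (b), we may thus take $d\nu=\omega(y)|1-y|\,dy$, with $\omega$ nondecreasing and $\omega(1)=1$. It follows that
$$\nu([v,1])\ge\tfrac12\{\rho(1)/\rho(v)-1\}^2.\tag{6}$$

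The function $\Psi(\mathbf y)=GH\prod_i\omega(y_i)/V(\mathbf y)^2$ is nondecreasing. For $0<y_1<\dots<y_{r-1}<1$, write $\mathbf y'=(y_1,\dots,y_{r-1})$, set $y_0=0$, and define
$$\pi(\mathbf y')=V(\mathbf y')^2\prod_{i<r}(1-y_i)^3,\qquad \varphi(\mathbf y')=\int_{y_{r-1}}^1(1-s)\prod_{i<r}\Big(\frac{s-y_i}{1-y_i}\Big)^2ds.$$
The numerator of $\mathcal K(v,v)$ is $\int\Psi(\mathbf y',1)\pi$. Since $\Psi(\mathbf y)\le\Psi(\mathbf y',1)$, its denominator is at most $\int\Psi(\mathbf y',1)\varphi\pi$. The function $\varphi$ is nonincreasing and $\pi$ satisfies the FKG condition, so
$$\mathcal K(v,v)\ge\frac{\int\pi}{\int\varphi\pi}.$$

The right side is the value of $\mathcal K(v,v)$ when $\Psi\equiv1$. It therefore equals $\sum_{j<r}q_j(1)^2$, where the $q_j$ are the orthonormal polynomials for the weight $1-y$ on $[0,1]$. These are
$$q_j(y)=\sqrt{2(j+1)}\,P_j^{(1,0)}(2y-1),\qquad P_j^{(1,0)}(1)=j+1$$
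(Szegő, 1975). The sum is $2\sum_{j=1}^rj^3=r^2(r+1)^2/2$. Combine this with (5) and (6), and let $v\downarrow v_*$. ∎

We verify the hypotheses using the following observation. If $\phi'>0$ and $\phi''/\phi'\ge\rho''/\rho'$, then $\phi$ is a convex function of $\rho$. Hence
$$\frac{\phi(u)-\phi(u')}{\rho(u)-\rho(u')}\quad\text{is nondecreasing in both arguments.}\tag{7}$$

**Proof of the theorem.** Let the items of $A$ have success probabilities $p_j$ and odds $\gamma_je^{\beta(u)}$. Up to a constant depending on $a$,
$$g(a\mid u)\propto\frac{e^{a\beta(u)}}{\prod_j(1+\gamma_je^{\beta(u)})}.$$
This kernel is totally nonnegative. For $k+1$ doses,
$$V(p_j(\mathbf u))\propto V(e^{\beta(\mathbf u)})\prod_i(1+\gamma_je^{\beta(u_i)})^{-k}.$$
Consequently $G(\mathbf u)\propto\prod_{j=1}^kV(p_j(\mathbf u))^{1/k}$, and the same holds for $H$ with the items of $Z$. In particular, the table is regular.

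Take $\rho(u)=\int_0^ue^{-Ls}ds$. Then (7) applies to every item curve and to $m$, and $f/\rho'$ is nondecreasing. Lemma C.1 and convexity give
$$m(1)-t_{k+1}\le\frac{m'(1)}{\rho'(1)}\cdot\frac{2\rho(1)}{(k+1)(k+2)}\le\frac{2e^L\Delta}{(k+1)(k+2)}.$$
The last step uses $m'(u)\ge m'(1)e^{-L(1-u)}$, which implies $\Delta\ge m'(1)\rho(1)$.

The reflection $(D,Y,A,Z)\mapsto(1-D,1-Y,k-A,k-Z)$ preserves the assumptions and gives the same bound for $t_1-m(0)$. Lemma 3.1 supplies the upper bound on the spread. ∎

## D PROOF OF THEOREM 3.6

**Lemma D.1** *Let $P$ and $S\not\equiv0$ be polynomials of degree at most $r$. Suppose that $|P-S|\le\delta|S|$ on $[b,b+\eta]$, with $\delta<18^{-r}$. If $P$ has a zero within $\eta$ of $b$, then $S$ has a zero within $2\eta$ of $b$.*

*Proof.* Let $z$ be the zero of $P$, and suppose that the conclusion fails. Comparing linear factors gives $|S(s)|\le3^r|S(z)|$ on $[b,b+\eta]$.

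Bernstein's inequality bounds a polynomial of degree at most $r$ at $z$ by $\varrho^r$ times its maximum modulus on this interval. Here $\varrho\ge1$ and
$$\varrho+\varrho^{-1}=2(|z-b|+|z-b-\eta|)/\eta\le6.$$
Applied to $P-S$, this yields $0<|S(z)|\le18^r\delta|S(z)|$, a contradiction. ∎

**Validity.** Let $B(s)$ be the population version of $\hat B(s)$, and let $Q,\hat Q$ be their determinants. For $s\in[0,2]$ we have $\|\hat B(s)-B(s)\|\le3\varepsilon$, in both passes of the algorithm. If either matrix has smallest singular value at least $200^r\varepsilon$, one determinant ratio is within $(1+3\cdot200^{-r})^r-1\le6r200^{-r}$ of one. Hence
$$\max\{|Q(s)/\hat Q(s)-1|,\ |\hat Q(s)/Q(s)-1|\}\le7r200^{-r}<18^{-r}.\tag{8}$$

For an accepted pair, it follows that $Q\not\equiv0$, and Lemma D.1 gives a root of $Q$ within $2\eta$ of $b$. Lemma 3.1 then gives $b-2\eta\le\overline m$. Thus $\hat U\le\overline m$. By reflection $\hat U'\le1-\underline m$, so $\hat\Delta\le\Delta$.

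**Choice of a subtable.** Below, $c$ and $C$ are positive constants depending only on $L$ and $\kappa$. For a small constant $c_0$ to be chosen, set
$$r=\lfloor c_0\min\{k,\log(1/\varepsilon)\}\rfloor,\qquad\ell=\lceil\sqrt{k/r}\rceil.$$
The constants in (9)–(12) will not depend on $c_0$. The theorem is trivial for bounded $k$, because $R\ge k^{-2}$. We may therefore assume that $k$ is large, and then $r\ge2$ because $\log(1/\varepsilon)\ge4\log k$. Note that $\ell\ge c_0^{-1/2}$ and $r\ell\le2\sqrt{c_0}\,k$.

Write $g(a\mid u)\propto\exp\{a\beta(u)-\Lambda(\beta(u))\}$, where $\Lambda(\beta)=\sum_j\log(1+\gamma_je^\beta)$. The assumptions imply that $m'$ and all item slopes are at most $e^L$, and that
$$c_1\le\beta'\le C,\qquad|\beta''|\le C,$$
with $c_1=4\kappa$. Also $\Lambda''\le k/4$ everywhere, and $\Lambda''\ge ck$ on $[\beta(1),\beta(1)+1]$.

Choose the rows $a_j=\lceil\Lambda'(\beta(1))\rceil+j\ell$, for $j=1,\dots,r$. If $c_0$ is small, then $a_j=\Lambda'(\beta(1)+\xi_j)$ for some $0\le\xi_j\le Cr\ell/k\le1$. In particular $a_j\le k$.

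An integer mean of a sum of independent Bernoulli variables is its mode (Darroch, 1964). At the parameter $\beta(1)+\xi_j$, the value $a_j$ thus has probability at least $1/(k+1)$. Changing the parameter back gives
$$g(a_j\mid1)\ge\frac{e^{-k\xi_j^2/8}}{k+1}\ge\frac{e^{-Cr}}{k+1}.\tag{9}$$

Factor $g(a_j\mid u)=g(a_j\mid1)\,w_A(u)\,x_A(u)^{j-1}$, where
$$x_A(u)=e^{\ell\{\beta(u)-\beta(1)\}},\qquad w_A(u)=\frac{g(a_1\mid u)}{g(a_1\mid1)}.$$
We have $(\log w_A)'=\beta'\{a_1-\Lambda'(\beta)\}$. This is at least $c_1\ell$ everywhere, and at most $C(\ell+k/\ell)$ on $[1-1/\ell,1]$. Hence
$$w_A\ge e^{-Cr}\quad\text{on }[1-1/\ell,1].\tag{10}$$
Choose the columns, and define $x_Z$ and $w_Z$, in the same way.

**Location of the largest root.** The constants $g(a_j\mid1)$ and $h(z_j\mid1)$ do not affect the roots. Apply Lemma C.1 to the kernels $(x_A^{j-1})_j$ and $(x_Z^{j-1})_j$, the density $w_Aw_Zf$, and
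$$\rho(u)=e^{\lambda u}-1,\qquad\lambda=c_1\ell/2.$$
For small $c_0$, we have $x_A''/x_A'\ge c_1\ell-C\ge\lambda$, and likewise for $x_Z$. So (7) gives condition (a).

For condition (b), write the difference quotient of $m$ as $\int_0^1m'(v+s(u-v))\,ds$. Its logarithmic derivative in $u$ is at least $-L$. That of the difference quotient of $\rho$ is at most $\lambda$. The function in (b) therefore has logarithmic derivative at least $2c_1\ell-2\lambda-2L$, which is nonnegative for small $c_0$.

The lemma yields $1-e^{-\lambda(1-v_*)}\le2/\{r(r+1)\}\le1/3$. Therefore
$$m(1)-t_r\le\frac{C}{\ell r^2}\le Ck^{-1/2}r^{-3/2}.\tag{11}$$

**Conditioning.** Fix $s\ge m(1)$ and put $d\nu=(s-m)w_Aw_Zf\,du$. Up to the diagonal scalings bounded in (9), $B(s)$ is the matrix $\bar B_{ij}=\int x_A^{i-1}x_Z^{j-1}d\nu$. Define
$$W_q=\int_{u_1<\dots<u_q}V(x_A(\mathbf u))V(x_Z(\mathbf u))\,d\nu^q,$$
so that $\det\bar B=W_r$.

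A Vandermonde determinant with one power omitted equals $V$ times an elementary symmetric polynomial. Since $x_A,x_Z\le1$, every cofactor of $\bar B$ is at most $4^rW_{r-1}$ in absolute value. By symmetry of the integrand,
$$rW_r\ge W_{r-1}\inf_{\mathbf z}\int\prod_{i<r}\{x_A(u)-x_A(z_i)\}\{x_Z(u)-x_Z(z_i)\}\,d\nu(u).$$

The last integrand is nonnegative, so we may restrict the integral to $I=[1-1/\ell,1-1/(2\ell)]$. By (10) and $m'\ge\kappa$, the density of $\nu$ on $I$ is at least $\ell^{-1}e^{-Cr}$. For $u\in I$,
$$|x_A(u)-x_A(z)|\ge c\min(\ell|u-z|,1),$$
and likewise for $x_Z$. The average over $I$ of the logarithm of this bound is at least $-C$, uniformly in $z$. Jensen's inequality now bounds the integral below by $\ell^{-2}e^{-Cr}$. Together with (9) and $\ell^2\le4k$, this proves
$$\|B(s)^{-1}\|\le k^3e^{Cr}\qquad\text{for all }s\ge m(1).\tag{12}$$

**Acceptance.** We have $k^3\le\varepsilon^{-3/4}$ and $r\le c_0\log(1/\varepsilon)$. For small $c_0$, (12) therefore makes the smallest singular value of $B(s)$ at least $2\cdot200^r\varepsilon$. That of $\hat B(s)$ is then at least $200^r\varepsilon$ on $[m(1),2]$. Fix such a $c_0$.

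Let $b$ be the smallest grid point with $b\ge m(1)$, and let $\eta$ be the smallest with $\eta/2\ge b-t_r$. By (11) and $\varepsilon\le k^{-4}$, such an $\eta$ exists for large $k$ and satisfies $\eta\le CR(k,1/\varepsilon)$.

By (8) and Lemma D.1 with radius $\eta/2$, the polynomial $\hat Q$ has a zero within $\eta$ of $b$. So $(b,\eta)$ is accepted, and $\hat U\ge m(1)-CR(k,1/\varepsilon)$. Reflection gives the corresponding bound for $\hat U'$. ∎

## E PROOF OF THEOREM 3.7

**Part (i).** We use the standard method of local moment matching. The $r$-point Gauss–Legendre rule has positive weights and integrates polynomials of degree at most $2r-1$ exactly. On an interval of length $w$, its largest node is at least $w/(2r+1)^2$ from the right endpoint (Szegő, 1975, Theorem 6.21.2). Set $r=\lceil2\log n\rceil$.

Suppose first that $r>k$. Replace the uniform dose law by the $(k+1)$-point rule on $[0,1]$. The probabilities of the $2k+1$ observed bits are polynomials of degree $2k+1$ in the dose, so the observed law is unchanged. The full effect falls by at least $1/\{3(2k+3)^2\}$. This is at least $cR(k,n)$, because $k\le2\log n$.

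Suppose now that $r\le k$, and let $w=\frac13\sqrt{r/k}$. Replace the uniform law on $[1-w,1]$ by the $r$-point rule with the same mass. The full effect falls by at least $w/\{3(2r+1)^2\}\ge cR(k,n)$.

To compare the observed laws, take independent Bernoulli$(2/3)$ bits as the reference measure, and let $\chi_i$ be the standardized bits. The density at dose $u$ is $\prod_i(1+\delta\chi_i)$, with $\delta=(u-1)/\sqrt2$. The $j$th moments of $\delta$ under the two dose laws agree for $j<2r$, and otherwise differ by at most $(w/\sqrt2)^j$. By orthogonality, the squared $L^2$ distance between the observed densities is at most
$$\sum_{j\ge2r}\binom{2k+1}{j}\Big(\frac{w^2}2\Big)^j\le\sum_{j\ge2r}\Big(\frac{3ekw^2}{2j}\Big)^j\le\sum_{j\ge2r}4^{-j}.$$
The total variation distance is thus at most $4^{-r}\le n^{-2}$ for one observation, and at most $1/n$ for the sample.

In either case, let $\Delta'$ be the full effect under the modified law. The event $\{\tilde\Delta\le\Delta'\}$ has probability at least $1-\alpha$ under that law, and hence at least $1-\alpha-1/n$ under $P_0$.

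**Part (ii).** Let $g(u)=P_0(A\ge a\mid D=u)$, and define $h$ likewise. Then $g'(u)\propto(1+u)^{a-1}(2-u)^{k-a}$, so $g'(u)/u^{k-1}$ is nonincreasing. It follows that $v^{-k}\{g(v)-g(vs)\}$ is nonincreasing in $v$ for each $s\in[0,1]$, and the same holds for $h$.

Under $\mathbb P^*$, the density of $D_2$ is proportional to
$$v\int_0^1\{g(v)-g(vs)\}\{h(v)-h(vs)\}\,ds.$$
This is $v^{2k+1}$ times a nonincreasing function, so $\mathbb E^*D_2\le1-1/(2k+3)$. Reflection gives $\mathbb E^*D_1\ge1/(2k+3)$. Since $m$ is affine, Theorem 3.2 yields
$$\tau\le\theta\le\Big(1-\frac2{2k+3}\Big)\Delta.\qquad∎$$
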